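# How Many Generations Does Evolution Need? Tight Bounds for Halfspaces and for Known Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

In Valiant's model of evolvability, a learner observes only which mutant survived in each generation. The classes that evolve in polynomially many generations are well understood, but the optimal number of generations has remained undetermined even for halfspaces. We determine it up to logarithmic factors. Under the quadratic loss, distribution-independent evolution of halfspaces in $\mathbb R^n$ with a small margin $\gamma$ takes $n^2\log(1/\gamma)$ generations. The upper bound uses a polynomial-time mutator and two mutants per generation. The lower bound holds for arbitrary mutators and exceeds the description length of the target by a factor of $n$. It also determines, up to a logarithmic factor, the number of statistical queries needed to learn these halfspaces. When the distribution is known and computation is unrestricted, we show that this overhead disappears: every evolvable class of VC dimension $d$ evolves in $O(d\log(n/\epsilon))$ generations.

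## 1 Introduction

Valiant (2009) introduced evolvability to quantify which mechanisms can arise from mutation and selection in limited time. Feldman (2008, 2009) characterized the model up to polynomial factors. It is equivalent to learning from correlational queries under the Boolean loss, and to statistical query (SQ) learning under the quadratic loss. In particular, halfspaces evolve distribution-independently under the quadratic loss. These equivalences do not say how many generations are needed.

A counting argument suggests an answer. A choice among a parent and $p$ mutants conveys at most $\log(p+1)$ bits, so evolution needs enough generations to spell out its result. Such speed limits go back to Kimura (1961) and Worden (1995). For halfspaces with margin $\gamma$, this argument gives at best $n\log(1/\gamma)$ generations, and we know of no stronger lower bound. There are three possible sources of cost.

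- **Description length.** The survivors must encode a good hypothesis.
- **Weak signals.** Each query of an SQ learner may rule out only a tiny fraction of the targets.
- **Unknown inputs.** The process may have to learn the geometry of the distribution before the labels become informative.

In this paper, we show that the second cost can always be removed, given enough computation, and that the third cannot.

Our main contributions are:

- We evolve halfspaces efficiently and distribution-independently, from any starting point, in $O(n^2\log(n/\gamma)\log(n/\epsilon))$ generations.
- We prove that $\Omega(n^2\log(1/\gamma)/\log(p+1))$ generations are necessary once $1/\gamma$ exceeds a fixed polynomial in the dimension, the pool size and the sample size.
- For a known distribution, we bound the number of generations of every evolvable class above and below by its metric entropy, at polynomially related scales.

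## 2 Methodology and Theoretical Guarantees

This section defines the model and states the results. Complete proofs are in Appendix A.

### 2.1 Setting and objective

An *environment* $z=(f,D)$ consists of a target $f:X\to\{\pm1\}$ and a distribution on $X$. A *hypothesis* is a possibly randomized map $h:X\to[-1,1]$. Its performance is
$$\mathrm{Perf}_z(h)=1-2\,\mathbb E\,\ell(f(x),h(x)).$$
We consider the quadratic loss $\ell(y,v)=(y-v)^2/4$ and the Boolean loss $\ell(y,v)=|y-v|/2$. Both give performance $\mathbb E[fh]$ when $h$ takes values in $\{\pm1\}$, and both satisfy
$$\ell(1,v)+\ell(-1,v)\ge 1/2.\tag{1}$$

**Definition 1 (Evolution algorithm).** An evolution algorithm has a set of representations, each computing a hypothesis, together with a mutator, a tolerance $t$ and a sample size $s$. A generation has three steps.

1. Given the parent, the mutator lists at most $p$ mutants, possibly at random. It assigns positive weights to them and to the parent.
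2. The performances of the parent and the mutants are estimated, each on $s$ fresh examples. A candidate is *beneficial* if its estimate exceeds the parent's by at least $t$. It is *neutral* if the two estimates differ by less than $t$.
3. The survivor is drawn in proportion to weight from the beneficial candidates, or from the neutral ones if none is beneficial. The parent counts as neutral.

The algorithm *evolves* a set $\mathcal Z$ of environments in $g$ generations if, for every $z\in\mathcal Z$ and every initial representation, the $g$-th survivor has performance at least $1-\epsilon$ with probability at least $1-\epsilon$.

Let $\mathcal H_{n,\gamma}$ be the set of environments on the unit ball of $\mathbb R^n$ for which some unit vector $w^*$ satisfies $f(x)\langle w^*,x\rangle\ge\gamma$ almost surely.

An algorithm is *efficient* if mutation and evaluation take time polynomial in $n$, $1/\epsilon$, $\log(1/\gamma)$ and the length of the representation. We also require that a mutation add only polynomially many bits. Arithmetic on the coordinates of an example has unit cost.

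### 2.2 Evolving with two mutants

A *threshold query* $(h,\theta)$ of tolerance $\tau$, with $\theta\in[-1,1]$, may be answered "yes" only if $\mathrm{Perf}_z(h)\ge\theta-\tau$. It may be answered "no" only if $\mathrm{Perf}_z(h)\le\theta+\tau$.

One generation can answer such a query. We mix a small amount of $h$ into the parent, choosing the amount so that the selection boundary falls at the desired threshold.

**Lemma 1 (One generation per query).** Suppose a learner makes $B$ threshold queries of tolerance $\tau\le\epsilon$. Suppose that in every $z\in\mathcal Z$, with probability at least $1-\epsilon/2$, it outputs a hypothesis of performance at least $1-\epsilon/2$. Then $\mathcal Z$ evolves with $p=2$ in $O(B+\log(1/\tau))$ generations. The parameters $s$, $1/t$ and the weight ratios are polynomial in $B/\tau$. The algorithm is efficient if the learner is.

We apply the lemma to a cutting-plane method that obtains each cut from $O(n)$ statistical queries.

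**Theorem 1 (Upper bound for halfspaces).** Under the quadratic loss, an efficient algorithm with $p=2$ evolves $\mathcal H_{n,\gamma}$ in
$$O\big(n^2\log(n/\gamma)\log(n/\epsilon)\big)$$
generations. Its sample size, inverse tolerance and weight ratios are polynomial in $n$, $1/\epsilon$ and $\log(1/\gamma)$.

### 2.3 The cost of an unknown distribution

Consider inputs that lie very close to a hidden subspace of codimension $\Theta(n)$, with the label determined by one of the thin directions. A hypothesis can correlate with the label only along thin directions that it already locates precisely.

A fixed list of hypotheses locates $k$ such directions with probability $\gamma^{\Omega(kn)}$. Once the mutator's coins are fixed, a run has only $(p+1)^g$ possible histories, each with its own fixed list. A short run therefore locates few directions, and it learns almost nothing about the target in the others. This gives our main result.

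**Theorem 2 (Lower bound for halfspaces).** Let $n$ be sufficiently large and let $\gamma\le(nps)^{-30}$. Under either loss, suppose an evolution algorithm attains performance at least $3/4$ at generation $g$, with probability at least $1/2$, in every environment of $\mathcal H_{n,\gamma}$. Then
$$g\ge 10^{-4}\,\frac{n^2\ln(1/\gamma)}{\ln(p+1)}.$$
This holds even if the algorithm is computationally unbounded and chooses its initial representation.

The algorithm of Theorem 1 meets the condition on $\gamma$ whenever $\gamma\le(\epsilon/n)^{C}$, for an absolute constant $C$. The two bounds thus apply in the same regime. They also transfer to the SQ model of Kearns (1998), where a query $\chi:X\times\{\pm1\}\to[-1,1]$ returns $\mathbb E\chi(x,f(x))$ to within $\tau$.

**Corollary 1 (Number of statistical queries).** The set $\mathcal H_{n,\gamma}$ is efficiently learnable to error $\epsilon$ with $O(n^2\log(n/\gamma))$ queries of tolerance $\Omega(\epsilon/n^3)$. Conversely, let $\tau\le1/2$ and $\gamma\le(\tau/n)^C$ for a large absolute constant $C$. Learning to error $1/16$ with probability $7/8$ then requires $\Omega(n^2\log(1/\gamma)/\log(1/\tau))$ queries of tolerance $\tau$.

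### 2.4 Known distributions

Fix a class $\mathcal C$ and a distribution $D$. Let $H(\delta)$ be the logarithm of the largest number of concepts that pairwise disagree with probability more than $\delta$.

Each query of an SQ learner may separate very few of the remaining concepts. A random signed average of all its queries, however, separates a constant fraction of them.

**Theorem 3 (Generations and metric entropy).** Let $\epsilon\le1/2$. Suppose $\mathcal C$ is SQ learnable over $D$ to error $\epsilon/8$, with probability $2/3$, using $Q$ queries of tolerance $\tau\le\epsilon$. Put $\delta=\tau/(32Q)$. Under either loss, $\mathcal C$ evolves over $D$ with $p=2$ in
$$O\big(H(\delta)+\log(1/\delta)\big)$$
generations, with $s$, $1/t$ and the weight ratios polynomial in $H(\delta)$ and $1/\delta$. Conversely, every algorithm that evolves $\mathcal C$ over $D$ satisfies
$$g\ln(p+1)\ge H(2\epsilon)-1.$$

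Evolvable classes are SQ learnable with $Q/\tau=\mathrm{poly}(n/\epsilon)$ (Valiant, 2009; Feldman, 2009). Classes of VC dimension $d$ have $H(\delta)=O(d\log(1/\delta))$ (Haussler, 1995). Hence $O(d\log(n/\epsilon))$ generations always suffice. For halfspaces, knowing the distribution reduces the count to nearly linear in $n$.

The mutator in Theorem 3 need not be efficient, and this is unavoidable under a standard assumption.

**Proposition 1 (Computational barrier).** Assume there is a pseudorandom generator from $n$ bits to $n^3$ bits that is secure against polynomial-size circuits. Then some class of at most $2^n$ concepts is efficiently SQ learnable over a uniform distribution, but no efficient algorithm with polynomial $p$ and $s$ evolves it in $n^2$ generations, under the Boolean loss with $\epsilon=1/4$.

## 3 Related Work

**Evolvability.** Lemma 1 adapts Feldman's (2008) simulation of queries by mutations. That simulation handles an arbitrary start by slowly erasing the current hypothesis, whereas we measure its performance and continue from it. General halfspaces do not evolve distribution-independently under the Boolean loss (Feldman, 2008), which is why Theorem 1 uses the quadratic loss. Feldman (2011) gave a monotone algorithm whose resources grow quadratically in $1/\gamma$. Kanade, Valiant and Vaughan (2010) treat halfspaces over spherically symmetric and product normal distributions. Kanade (2011) saves generations by adding recombination, and Angelino and Kanade (2014) do so by assuming sparsity.

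**Statistical queries and cutting planes.** Blum et al. (1998) and Dunagan and Vempala (2008) learn halfspaces by rescaling the examples and averaging mistakes. Our learner combines these devices with cutting planes, which Maass and Turán (1994) used for halfspaces and Feldman, Guzmán and Vempala (2017) used for SQ optimization. Kearns (1998) proved a query lower bound nearly linear in the VC dimension. Running a learner on reference answers, as we do for Theorem 3, is standard (Bshouty and Feldman, 2002; Feldman, 2012). Steinhardt, Valiant and Wager (2016) use a related halving argument to save memory.

**Counting histories and hidden subspaces.** Union bounds over all possible feedback histories are used to control holdout reuse by Dwork et al. (2015) and Blum and Hardt (2015). Sun et al. (2026) give the form for choosing among an incumbent and several candidates, which is the form we need. Dagan, Kur and Shamir (2019) prove a quadratic memory bound for finding linear separators in a stream. Marsden et al. (2022) show that producing many robustly independent vectors near a random subspace takes much information. Lemma A3 is a statement of that kind about the Fourier spectra of arbitrary bounded functions.

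## 4 Discussion

For a known distribution, the information needed to describe the target essentially determines how fast it can evolve, provided computation is free. For an unknown distribution this fails already for halfspaces, where the geometry of the inputs costs $n$ times more than the target.

Some gaps remain. Theorems 1 and 2 differ by a factor of $O(\log(n/\epsilon)\log(p+1))$. The lower bound does not cover sample sizes comparable to $1/\gamma$, or inputs restricted to the Boolean cube. Like earlier general simulations, our mutators are not intended as biological mechanisms, and they permit small decreases in performance.

## A Proofs and Additional Theory

### A.1 Simulating threshold queries

*Proof of Lemma 1.* Set
$$\kappa=\frac\tau8,\qquad T=B+\lceil\log_2(2/\kappa)\rceil+1,\qquad t=\frac{\kappa^2}{2T},\qquad \alpha=\frac{\epsilon}{16T}.$$
By Hoeffding's inequality, a polynomial $s$ makes all estimates in $2T$ generations accurate to $t\kappa/4$, except with probability $\epsilon/4$. Assume this accuracy below.

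A representation is a hypothesis together with a memory. A *clone* has the parent's hypothesis and a different memory, so it is neutral. The parent always receives weight $\alpha^2$.

**One comparison.** Let $r$ be the parent's hypothesis. We wish to compare $\Delta=\mathrm{Perf}(h)-\mathrm{Perf}(r)$ with some $\theta\in[-2,2]$. Move $\theta$ by at most $\kappa$ so that $|\theta|\ge\kappa$, and put $\eta=t/|\theta|\in[t/2,t/\kappa]$.

The first mutant uses $h$ with probability $\eta$ and $r$ otherwise, and it records "yes". The second is a clone that records "no". Write the estimated gain of the first mutant as $\eta\hat\Delta$, so that $|\hat\Delta-\Delta|\le\kappa$.

- If $\theta>0$, give the two mutants weights $\alpha$ and $1$. The first is beneficial exactly when $\hat\Delta\ge\theta$.
- If $\theta<0$, give them weights $1$ and $\alpha$. The first is beneficial or neutral exactly when $\hat\Delta>\theta$.

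Except with probability $2\alpha$, the first mutant survives when its condition holds and the clone survives otherwise. The recorded answer then has tolerance $2\kappa$. A comparison changes performance by at most $2t/\kappa$, so $T$ comparisons change it by at most $\kappa$.

**One cycle.** Let $P$ be the performance at the start of a cycle of $T$ generations. Throughout the cycle, we can compare $\mathrm{Perf}(h)-P$ with a threshold at tolerance $3\kappa$.

The zero hypothesis has known performance, namely $0$ or $1/2$ according to the loss. Binary search against it finds $\hat P\in[-1,1]$ within $4\kappa$ of $P$, in $\lceil\log_2(2/\kappa)\rceil$ generations. We then answer each query $(h,\theta)$ of the learner by a comparison at threshold $\theta-\hat P$. This has tolerance $7\kappa\le\tau$.

The last generation offers the learner's output $h^*$ and a clone, both with weight $1$ and blank memory. Either $h^*$ is beneficial and survives, or the parent is at most $2t$ worse than $h^*$. So the survivor has performance at least $\mathrm{Perf}(h^*)-2t$.

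**Arbitrary start.** The memory includes a counter, and malformed memory is read as blank. The learner is clocked and padded to exactly $B$ queries. A fresh cycle therefore begins within $T$ generations and ends by generation $2T$. The remaining generations, of which there are at most $T$, lose at most $\kappa$.

The performance at generation $2T$ is thus at least $1-\epsilon/2-2t-\kappa\ge1-\epsilon$. The total failure probability is at most $\epsilon/4+4T\alpha+\epsilon/2=\epsilon$. ∎

### A.2 The upper bound for halfspaces

We use three standard facts.

1. A convex body in $\mathbb R^n$ whose uniform distribution has mean zero and identity covariance lies in the ball of radius $n+1$ (Kannan et al., 1995).
2. A log-concave distribution on $\mathbb R$ with variance $\sigma^2$ has density at most $1/\sigma$, and mass at least $1/e$ on each side of its mean (Lovász and Vempala, 2007).
3. Let $K\subseteq[-2,2]^n$ be a polytope containing a ball of radius $\gamma$. In randomized polynomial time, one can find $c$ and an invertible $J$ such that $J^{-1}(K-c)$ has mean of norm at most $1/100$ and covariance between $I/2$ and $2I$. The failure probability can be made any inverse polynomial (Kannan et al., 1997).

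*Proof of Theorem 1.* We first give an SQ learner with tolerance $\tau=\epsilon/(6000n^3)$. Write $y=f(x)$. Let $B^*$ be the ball of radius $\gamma$ around $w^*$, so that every $w\in B^*$ has $y\langle w,x\rangle\ge0$ almost surely. We maintain a polytope $K\supseteq B^*$, initially $[-2,2]^n$.

In each round, compute $c$ and $J$ by Fact 3 and write $\tilde w=J^{-1}(w-c)$. Fact 1 gives $\|\tilde w\|\le3n$ on $K$. Estimate the probability of the event $\mathcal M=\{y\langle c,x\rangle\le0\}$. If the estimate is at most $\epsilon/5$, output $\mathrm{sign}\langle c,x\rangle$, which has error at most $\epsilon/4$.

Otherwise $\Pr(\mathcal M)\ge\epsilon/6$. Put $\zeta=yJ^\top x/\|J^\top x\|$. On $\mathcal M$, we have $\langle\tilde w,\zeta\rangle\ge0$ for all $w\in B^*$. The $2n$ numbers
$$\mathbb E\big[(\sigma\zeta_i)_+\mathbf 1_{\mathcal M}\big],\qquad i\le n,\quad\sigma=\pm1,$$
sum to $\mathbb E[\|\zeta\|_1\mathbf 1_{\mathcal M}]\ge\epsilon/6$. Estimate them, and choose the pair $(i,\sigma)$ with the largest estimate. Then estimate each coordinate of
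$$v=\mathbb E\big[\zeta\,\mathbf 1_{\mathcal M}\,\mathbf 1\{\sigma\zeta_i>0\}\big].$$
The result $\hat v$ satisfies $\|\hat v\|\ge\epsilon/(12n)-3\tau\ge\epsilon/(20n)$. For $w\in B^*$ we have $\langle\tilde w,v\rangle\ge0$, and hence
$$\langle\tilde w,\hat v\rangle\ge-3n\sqrt n\,\tau\ge-\|\hat v\|/100.$$

Intersect $K$ with the halfspace $\langle\tilde w,\hat v\rangle\ge-\|\hat v\|/100$. This preserves $B^*$. By Fact 2, it removes at least a fraction $1/e-0.02\sqrt2>1/3$ of the volume. There are therefore $O(n\log(n/\gamma))$ rounds, each with at most $3n+1$ queries.

It remains to answer statistical queries. Write $\chi(x,y)=y\chi_1(x)+\chi_2(x)$ with $|\chi_1|,|\chi_2|\le1$. The $\pm1$-valued hypothesis with mean $\chi_1$ has performance $\mathbb E[f\chi_1]$. The hypothesis that outputs $0$ with probability $(1+\chi_2)/2$, and a fair sign otherwise, has quadratic performance $(1+\mathbb E\chi_2)/4$. Binary search thus answers $\chi$ with $O(\log(1/\tau))$ threshold queries of tolerance $\tau/10$. Now apply Lemma 1. ∎

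### A.3 The hard environments

In Sections A.3–A.5, $n$ is large, $\gamma\le(nps)^{-30}$, and
$$m=\lfloor n/20\rfloor,\qquad k=\lfloor m/20\rfloor,\qquad\lambda=\gamma^{1/3},\qquad R=\lambda^{-1/2}.$$
Let $A\in\mathbb R^{m\times(n-m)}$, and let $u\in\mathbb R^m$ be a unit vector. For independent standard Gaussians $x'\in\mathbb R^{n-m}$ and $b\in\mathbb R^m$, put
$$x=(x',\,Ax'+\lambda b),\qquad y=\mathrm{sign}\langle u,b\rangle.\tag{2}$$
The environment $z_{A,u}$ is the law of $(x/R,y)$, conditioned on $\|x\|\le R$ and $|\langle u,b\rangle|\ge\sqrt\lambda$.

Suppose $\|A\|_F\le n$. Then $\mathbb E\|x\|^2\le2n^2$, so the conditioning removes probability at most
$$2n^2\lambda+\sqrt\lambda=O(n\sqrt\lambda).\tag{3}$$
The normalization of $(-A^\top u,u)$ classifies the remaining examples with margin at least $\lambda^2/(2n)\ge\gamma$. Hence $z_{A,u}\in\mathcal H_{n,\gamma}$.

**Tests.** Let $\rho$ be the density of $x'$. For a hypothesis $r$, a label $y$ and $\theta\in\mathbb R$, define
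$$G^y_\theta(x)=\Pr\big[\ell(y,r(x/R))\le\theta\big]\quad\text{for }\|x\|\le R,$$
and set it to zero elsewhere.

These functions increase pointwise in $\theta$, and their integrals against $\rho(x')\,dx$ lie in $[0,(2R)^m]$. Divide this range into bins of width $\lambda^{m+1}$. For each $y$, keep one function from each occupied bin. We call the kept functions the *tests* of $r$.

There are at most $\lambda^{-2m-1}$ tests, and they do not depend on $A$ or $u$. By monotonicity, every $G^y_\theta$ is within $\lambda^{m+1}$ of a test in $L^1(\rho(x')\,dx)$.

**Capturing a test.** We use the convention $\hat F(\eta)=\int F(b)e^{-i\langle\eta,b\rangle}db$. For a test $\psi$, put
$$\Psi(x)=\rho(x')\psi(x),\qquad F(b)=\mathbb E_{x'}\,\psi(x',Ax'+\lambda b).$$
Both functions are bounded and integrable. A change of variables gives
$$\hat F(\lambda\omega)=\lambda^{-m}\,\hat\Psi(-A^\top\omega,\omega).\tag{4}$$
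Thus $\mu_\psi(d\omega)=|\hat\Psi(-A^\top\omega,\omega)|^2d\omega$ is a finite measure on $\mathbb R^m$. A subspace $V\subseteq\mathbb R^m$ *captures* $\psi$ if
$$\mu_\psi\big\{\omega:\mathrm{dist}(\omega,V)>\lambda^{-1/2}\big\}\le\lambda^{m+1}.\tag{5}$$
Every larger subspace then captures $\psi$ as well. We write $P_V$ for the orthogonal projection onto $V$.

### A.4 Auxiliary lemmas

**Lemma A1 (Stability of selection).** Suppose that, for the parent and each mutant, the distribution functions of its loss in two environments differ by at most $\xi$ everywhere. Then the two laws of the survivor are within $12p^2s\xi$ in total variation.

*Proof.* Adding an independent variable cannot increase the uniform distance between distribution functions. Replacing the $s$ summands of an estimate one at a time therefore gives distance at most $s\xi$. The probability of any interval changes by at most $2s\xi$.

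Fix all estimates but one. As a function of the remaining estimate, the beneficial and neutral sets are constant on each of at most $2p+1$ intervals. The $p+1$ estimates are independent, so replacing them in turn costs at most $2(p+1)(2p+1)s\xi\le12p^2s\xi$. ∎

**Lemma A2 (Only captured directions matter).** Let $\|A\|_F\le n$, and let $V$ capture all tests of $r$. If two unit vectors satisfy $P_Vu=P_Vu'$, then the distribution functions of the loss of $r$ in $z_{A,u}$ and $z_{A,u'}$ differ by $O(n\sqrt\lambda)$ everywhere.

*Proof.* Fix a test $\psi$ and its function $F$, which takes values in $[0,1]$. Fix a real Schwartz function $\phi$ on $\mathbb R$ with $0\le\hat\phi\le1$ and $\hat\phi=1$ on $[-1,1]$. For a unit vector $e\perp V$, put
$$F_e(b)=\int F(b-ae)\,\sqrt\lambda\,\phi(\sqrt\lambda\,a)\,da.$$
This function is Lipschitz along $e$, with constant $\sqrt\lambda\,\|\phi'\|_1$.

The Fourier transform of $F-F_e$ is at most $|\hat F|$ in modulus. It vanishes where $|\langle\eta,e\rangle|\le\sqrt\lambda$, and in particular where $\mathrm{dist}(\eta,V)\le\sqrt\lambda$. Plancherel's identity, (4) and (5) give
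$$\int(F-F_e)^2\,db\le(2\pi)^{-m}\lambda^{-m}\lambda^{m+1}\le\lambda.$$
The Gaussian density of $b$ is at most one. Therefore
$$\mathbb E\big(F(b)-F_e(b-\langle b,e\rangle e)\big)^2\le2\lambda+2\lambda\|\phi'\|_1^2.$$
So the expected conditional variance of $F$ along $e$ is $O(\lambda)$. Apply the Efron–Stein inequality in an orthonormal basis of $V^\perp$, conditionally on $P_Vb$. With $\bar F=\mathbb E[F\mid P_Vb]$, we obtain
$$\mathbb E(F-\bar F)^2=O(m\lambda).\tag{6}$$

By (3), the distribution function of the loss at $\theta$ is within $O(n\sqrt\lambda)$ of
$$\sum_{y=\pm1}\mathbb E\big[G^y_\theta(x)\,\mathbf 1\{y\langle u,b\rangle>0\}\big],$$
computed under (2). The density of $x$ is at most $\lambda^{-m}\rho(x')$, so replacing $G^y_\theta$ by its nearby test costs at most $\lambda$. Averaging over $x'$ turns the test into $F(b)$. By (6), replacing $F$ by $\bar F$ costs $O(\sqrt{m\lambda})$.

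The resulting expression depends only on the joint law of $(P_Vb,\langle u,b\rangle)$. For a unit vector $u$, that law is determined by $P_Vu$. ∎

We now construct capturing subspaces for a sequence of hypotheses. The construction is used only in the analysis.

**Capture procedure.** Start with $V=\{0\}$ and process the tests in order. While the current test $\psi$ violates (5), draw $\omega$ from $\mu_\psi$, restricted to $\{\mathrm{dist}(\omega,V)>\lambda^{-1/2}\}$ and normalized. Then replace $V$ by $V+\mathrm{span}(\omega)$. Each draw raises the dimension by one, so the procedure terminates.

**Lemma A3 (A fixed sequence captures few directions).** Fix a sequence of at most $1/\lambda$ hypotheses. Let $A$ have independent standard Gaussian entries. Over $A$ and the draws of the procedure,
$$\Pr(\dim V\ge k)\le\lambda^{kn/4}.$$

*Proof.* Let $M=\sum_\psi|\hat\Psi|^2$, summed over the at most $\lambda^{-2m-2}$ tests of the sequence. Since $\rho\le(2\pi)^{-(n-m)/2}$, Plancherel's identity gives
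$$(2\pi)^{-(n-m)/2}\,\|\hat\Psi\|_2^2\le(4\pi R)^m\le\lambda^{-m}.$$
Consequently,
$$(2\pi)^{-(n-m)/2}\int_{\mathbb R^n}M\le\lambda^{-3m-2}.\tag{7}$$

Let $\Omega$ be the set of tuples $(\omega_1,\dots,\omega_k)$ in which each vector is at distance more than $\lambda^{-1/2}$ from the span of its predecessors. Given $A$ and the earlier draws, each draw has density at most $\lambda^{-m-1}M(-A^\top\omega,\omega)$. Hence
$$\Pr(\dim V\ge k\mid A)\le\lambda^{-k(m+1)}\int_\Omega\prod_{j=1}^kM(-A^\top\omega_j,\omega_j)\,d\omega_1\cdots d\omega_k.$$

Fix a tuple in $\Omega$. Its Gram matrix has determinant at least $\lambda^{-k}$. The $n-m$ columns of $A$ are independent, so the Gaussian vector $(A^\top\omega_j)_{j\le k}$ has density at most $(\lambda/2\pi)^{k(n-m)/2}$. Take expectations over $A$, and apply Tonelli's theorem and (7):
$$\Pr(\dim V\ge k)\le\big(\lambda^{(n-m)/2-4m-3}\big)^k\le\lambda^{kn/4}.$$
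The last step uses $m\le n/20$ and $n\ge120$. ∎

### A.5 Proof of the main lower bound

*Proof of Theorem 2.* Suppose $g\ln(p+1)<10^{-4}n^2\ln(1/\gamma)$. The assumption on $\gamma$ gives $n^3p^2s\le\gamma^{-1/10}$. For large $n$, it follows that $1+gp\le1/\lambda$ and
$$gp^2sn\sqrt\lambda\le\gamma^{1/15}\ln(1/\gamma)=o(1).\tag{8}$$

Draw a Gaussian matrix $A$ conditioned on $\|A\|_F\le n$. By Markov's inequality, this event has probability at least $0.95$. Draw $u$ uniformly from the unit sphere, and run the algorithm in $z_{A,u}$.

Alongside it, run the capture procedure with independent randomness. Feed it the initial hypothesis, and then the mutants of each generation before selection takes place.

**Step 1: the final subspace is small.** Fix the mutator's coins and the initial representation. Each of the at most $(p+1)^g$ possible sequences of survivor indices determines a sequence of at most $1+gp$ hypotheses, without reference to $A$ or $u$.

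Apply Lemma A3 to each of these sequences. We do not condition on the sequence being realized. The realized sequence is one of them, and $k\ge n/500$, so
$$\Pr(\dim V\ge k)\le2(p+1)^g\lambda^{kn/4}\le2(p+1)^g\gamma^{n^2/6000}=o(1).$$

**Step 2: the subspace misses the target.** Define a modified run. In each generation, after $V$ is updated, it performs selection in $z_{A,u'}$, where $u'$ is a fresh uniformly random unit vector with $P_Vu'=P_Vu$. By Lemmas A1 and A2 and by (8), the two runs can be coupled, with the same $A$ and $u$, to agree with probability $1-o(1)$.

Let $e_1,e_2,\dots$ be the Gram–Schmidt orthonormalization of the vectors drawn in the modified run. Extend it to length $k$ if necessary, without reference to $u$. This run accesses $u$ only through the inner products $\langle u,e_j\rangle$ with vectors already drawn.

By induction, conditionally on $A$, the past and these inner products, the component of $u$ orthogonal to $V$ is uniform on its sphere. Thus $(\langle u,e_j\rangle)_{j\le k}$ is distributed as the first $k$ coordinates of a uniform unit vector. Its expected squared norm is $k/m\le1/20$. Markov's inequality gives
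$$\Pr\big(\dim V<k\text{ and }\|P_Vu\|>1/2\big)\le1/5$$
in the modified run. By the coupling and Step 1, the real run ends with $\|P_Vu\|\le1/2$ with probability at least $4/5-o(1)$.

**Step 3: the survivor is inaccurate.** On this event, put $u'=2P_Vu-u$. This is a unit vector with $P_Vu'=P_Vu$ and $\langle u,u'\rangle\le-1/2$. Under (2), the labels assigned by $u$ and $u'$ disagree with probability at least $2/3$.

By (1) and (3), the expected losses of the final survivor in $z_{A,u}$ and $z_{A,u'}$ sum to at least $1/3-o(1)$. By Lemma A2, they differ by $o(1)$. Its performance in $z_{A,u}$ is therefore at most $2/3+o(1)<3/4$.

Averaged over $(A,u)$, the algorithm succeeds with probability at most $1/5+o(1)$. This contradicts the assumption. ∎

*Proof of Corollary 1.* The upper bound is the learner of Section A.2. For the lower bound, consider a learner with $Q$ queries. We may assume $Q\le n^2\ln(1/\gamma)$.

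Apply the last paragraph of Section A.2 and Lemma 1 with $\epsilon=1/4$. This gives an evolution algorithm with $p=2$, $g=O(Q\log(1/\tau))$ and $s=(Q/\tau)^{O(1)}$. For large $C$ we have $\gamma\le(2ns)^{-30}$, so Theorem 2 applies. ∎

### A.6 Known distributions

When $D$ is known, the target-independent part of a statistical query can be computed directly. We may therefore assume that the learner asks only for correlations $\langle f,\phi\rangle=\mathbb E_D[f\phi]$ with $|\phi|\le1$. Each correlation is the performance of a $\pm1$-valued hypothesis.

**Lemma A4 (A balanced query exists).** Under the assumptions of Theorem 3, every nonempty finite $S\subseteq\mathcal C$ satisfies one of the following.

(a) Some hypothesis has performance at least $1-\epsilon/4$ for at least a third of $S$.

(b) There are $\phi:X\to[-1,1]$ and $\theta_+>\theta_-+\tau/Q$ such that each of the conditions $\langle f,\phi\rangle\le\theta_-$ and $\langle f,\phi\rangle\ge\theta_+$ holds for at least $|S|/48$ members of $S$.

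*Proof.* Run the learner, answering each query with a median of its values over $S$. For each $f\in S$, also consider the valid oracle that returns this median when it is within $\tau$ of the truth, and returns the truth otherwise. By averaging, some choice of the learner's coins succeeds with these oracles for at least two thirds of $S$. Fix those coins.

Let $\phi_1,\dots,\phi_Q$ be the queries of the median run, and let $h$ be its output. For each successful $f$, either $h$ has performance at least $1-\epsilon/4$, or some $\langle f,\phi_i\rangle$ is more than $\tau$ from its median. If (a) fails, the second alternative holds for at least a third of $S$.

Draw $f$ and $f'$ independently and uniformly from $S$. If $f$ deviates in coordinate $i$, then with probability at least $1/2$, $f'$ lies at the median or on its other side. So with probability at least $1/6$, some $i$ has $|\langle f-f',\phi_i\rangle|>\tau$.

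Let $\phi=Q^{-1}\sum_j\sigma_j\phi_j$, with independent uniform signs. Given such an $i$ and all the other signs, at least one value of $\sigma_i$ gives $|\langle f-f',\phi\rangle|>\tau/Q$. We can therefore fix the signs so that
$$\Pr\big(|\langle f-f',\phi\rangle|>\tau/Q\big)\ge1/12.$$

Let $\theta_-$ be the smallest number with $\Pr(\langle f,\phi\rangle\le\theta_-)\ge1/48$, and define $\theta_+$ symmetrically. Both correlations lie in $[\theta_-,\theta_+]$ with probability more than $11/12$. This interval must therefore be longer than $\tau/Q$. ∎

*Proof of Theorem 3.* Let $S$ initially be a maximum $\delta$-packing. It contains some $\bar f$ that disagrees with the target with probability at most $\delta$. Performances under $\bar f$ and under the target differ by at most $2\delta$. Repeatedly apply Lemma A4, making one threshold query of tolerance $\delta$ each time.

- In case (a), ask whether the hypothesis has performance at least $1-3\epsilon/8$. If so, output it, since its performance is at least $1-\epsilon/2$. If not, delete the members of $S$ for which its performance is at least $1-\epsilon/4$.
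- In case (b), query $\phi$ at the threshold $(\theta_-+\theta_+)/2$. On "yes", delete the members with correlation at most $\theta_-$. On "no", delete those with correlation at least $\theta_+$.

Since $3\delta<\min\{\epsilon/8,\tau/(2Q)\}$, we never delete $\bar f$. Every deletion removes at least a fraction $1/48$ of $S$. The learner thus stops within $48H(\delta)+1$ queries, and Lemma 1 gives the upper bound.

For the converse, draw the target uniformly from a maximum $2\epsilon$-packing. By (1), a hypothesis has performance at least $1-\epsilon$ for at most one member of the packing. Once the start and the mutator's coins are fixed, at most $(p+1)^g$ final hypotheses are possible. Hence $1-\epsilon\le(p+1)^ge^{-H(2\epsilon)}$. ∎

*Proof of Proposition 1.* Let the concepts be the outputs of the generator, read as truth tables on $n^3$ equally likely points. They are learnable with one query per point.

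For a uniformly random table, Hoeffding's inequality shows that a fixed hypothesis has performance at least $1/2$ with probability at most $e^{-n^3/8}$. A run of $n^2$ generations therefore ends at performance at least $1/2$ with probability at most $(p+1)^{n^2}e^{-n^3/8}=o(1)$.

Given a table, a polynomial-size circuit can simulate an efficient algorithm from a start of polynomial length and estimate its final performance. An algorithm that reached performance $3/4$ with probability $3/4$ on every concept would thus break the generator. ∎
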